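# Undominated Criteria for Multiple Objectives Satisficing and the Price of Diversification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lam, Ng, Sim and Song showed that their shortfall-aware criterion (S-MOS) is a lower bound on the probability of meeting $n$ targets, and that it favors diversification in one objective at a time. We characterize the best criteria of this kind, also when prescribed coalitions of objectives are diversified together. We consider satisficing criteria that are defined on all integrable outcomes, are bounded by the worst-case success probability, and are law consistent (law invariant, if the distribution is known). We assume that an unambiguous randomization is available. Every such criterion is dominated by an explicit one, indexed by a function of $n$ real variables. A greatest criterion exists if and only if no coalition has two members. It then equals S-MOS when the family of distributions is convex, and can otherwise exceed S-MOS by almost one. When every two objectives share a coalition, the undominated criteria are exactly the Bonferroni criteria. For general coalitions, the least factor by which the best componentwise bound on the failure probability must be inflated is the fractional chromatic number of the coalition graph. For log-concave marginals with arbitrary dependence, we also find the least factor relative to the true failure probability.

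**Keywords:** satisficing, multiple objectives, diversification, law invariance, fractional chromatic number

## 1 Introduction

A decision maker who must meet several targets under uncertainty can rank alternatives by their success probability. This ranking ignores the size of shortfalls, and it can place a mixture of two alternatives below both. Lam et al. (2013) respond by introducing multiple objective satisficing (MOS) criteria. Their main result is that the shortfall-aware criterion, S-MOS, is an MOS criterion that is quasi-concave in each objective separately and never exceeds the success probability (their Theorem 3 and Definition 4). For a known distribution, they also show that no lower bound given by a concave nondecreasing utility is better (their Proposition 1).

Two questions remain. Is there a better criterion with the same properties? And what is possible when one decision moves several objectives at once? The second question arises in their own blending problem, where each recipe determines two quality objectives.

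For one objective and a known distribution, the first question is settled. Conditional value-at-risk (CVaR) is the smallest law invariant convex risk measure above value-at-risk (Föllmer and Schied, 2004). This passes to satisficing criteria through the duality of Brown and Sim (2009); see also Mafusalov and Uryasev (2018). For several objectives, the closest result is due to Grechuk et al. (2024). They identify the maximal Schur-concave lower bound on a multivariate distribution function, where Schur-concavity means aversion to mean-preserving spreads. Diversification favoring MOS criteria need not be Schur-concave (Remark 2), so their theorem does not cover this class.

Related bounds appear in the literature on joint chance constraints. The Bonferroni approach divides a risk budget among individual constraints (Nemirovski and Shapiro, 2006), and Chen et al. (2010) improve on it with the CVaR of a scaled maximum. Jiang and Chen (2026) tighten CVaR by scaling individual scenarios. A bound with fixed scenario scalings is in general not law invariant.

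We answer both questions for law consistent criteria on all integrable outcomes, assuming that an unambiguous randomization is available. Join two objectives by an edge if they may be diversified together, and call the resulting graph $G$.

1. We reduce the description of all undominated lower bounds to that of certain minimal functions on a simplex (Theorem 1).
2. A greatest lower bound exists exactly when $G$ has no edges. It equals S-MOS for convex families of distributions, and can be far larger for other families (Theorem 2).
3. When $G$ is complete, the undominated lower bounds are exactly the Bonferroni criteria (Theorem 3).
4. For every $G$, the least inflation of the best componentwise bound on the failure probability is the fractional chromatic number of $G$ (Theorem 4).
5. For log-concave marginals and arbitrary dependence, we find the least inflation of the true failure probability (Theorem 5). Without edges it is asymptotic to $\sqrt{2n\log n}$.

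Section 2 sets up the framework and proves the representation theorem. Section 3 treats componentwise and joint diversification. Section 4 computes the two inflation factors and returns to the blending problem.

**Notations:** Vectors are boldface, and random quantities carry a tilde. Let $N=\{1,\dots,n\}$. For $T\subseteq N$, the vector $\boldsymbol x_T$ agrees with $\boldsymbol x$ on $T$ and is zero elsewhere. We write $\boldsymbol e_i$ for a unit vector, $|\boldsymbol\pi|=\sum_i\pi_i$, and $\Delta=\{\boldsymbol\pi\in\Re^n_+:|\boldsymbol\pi|\le1\}$. The expression $\min_{i\in I}\{a_i,1\}$ equals $1$ if $I$ is empty.

## 2 A framework for diversification by coalitions

Let $\mathbb F$ be a nonempty family of probability measures on $(\Omega,\mathcal F)$. Let $\mathcal X$ be the space of all random vectors in $\Re^n$ that are integrable under every $\mathbb P\in\mathbb F$. Its elements are target excesses, so objective $i$ is met when $\tilde x_i\ge0$. Inequalities between random variables hold almost surely under every $\mathbb P\in\mathbb F$. The worst-case failure probability is

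$$p(\tilde{\boldsymbol x})=\sup_{\mathbb P\in\mathbb F}\mathbb P\Big(\min_{i\in N}\tilde x_i<0\Big).$$

We assume throughout that some random variable $\tilde\upsilon$ is uniform on $[0,1]$ under every $\mathbb P\in\mathbb F$. For a single distribution, this says that the space is atomless. Events and random vectors determined by $\tilde\upsilon$ are called *unambiguous*. Any countable collection of random vectors has an unambiguous copy with the same joint law. The following definition is that of Lam et al. (2013).

**Definition 1** *An MOS criterion is a map $\rho:\mathcal X\to[0,1]$ with four properties.*

1. **Monotonicity:** *$\tilde{\boldsymbol x}\ge\tilde{\boldsymbol y}$ implies $\rho(\tilde{\boldsymbol x})\ge\rho(\tilde{\boldsymbol y})$.*
2. **Attainment content:** *$\rho(\mathbf 0)=1$, and replacing a nonnegative component by $0$ leaves $\rho$ unchanged.*
3. **Non-abandonment:** *$\rho(\tilde{\boldsymbol x})=0$ whenever some component is bounded above by a negative constant.*
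4. **Right continuity:** *$\rho(\tilde{\boldsymbol x}+a\mathbf 1)\to\rho(\tilde{\boldsymbol x})$ as $a\downarrow0$.*

Fix a collection $\mathcal C$ of subsets of $N$, called *coalitions*, whose union is $N$. The *coalition graph* $G$ joins two distinct objectives if they lie in a common coalition. Let $\mathcal I$ be its family of independent sets. These are the sets that meet every coalition in at most one element.

**Definition 2** *An MOS criterion $\rho$ is admissible if it has the following properties.*

1. **Safety:** *$\rho\le1-p$.*
2. **Diversification:** *if $\tilde{\boldsymbol x}$ and $\tilde{\boldsymbol y}$ agree outside one coalition, then*
$$\rho(\lambda\tilde{\boldsymbol x}+(1-\lambda)\tilde{\boldsymbol y})\ge\min\{\rho(\tilde{\boldsymbol x}),\rho(\tilde{\boldsymbol y})\}\qquad\forall\lambda\in[0,1].$$
3. **Law consistency:** *if $\{\mathbb P\circ\tilde{\boldsymbol y}^{-1}:\mathbb P\in\mathbb F\}\subseteq\{\mathbb P\circ\tilde{\boldsymbol x}^{-1}:\mathbb P\in\mathbb F\}$, then $\rho(\tilde{\boldsymbol y})\ge\rho(\tilde{\boldsymbol x})$.*

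*It is undominated if no other admissible criterion is at least as large everywhere.*

When all coalitions are singletons, diversification is the componentwise quasi-concavity of Lam et al. (2013). Law consistency says that removing possible laws never makes an alternative worse. For a single distribution, it is law invariance.

### 2.1 Pooling criteria

Suppose an adversary assigns scenarios to objectives, so that each objective misses its target on average over the scenarios it receives. The next definition records how much probability can be assigned in this way. The idea is familiar from the tail representation of CVaR and from the pooling of states in Kamenica and Gentzkow (2011).

**Definition 3** *The set $\Pi_{\mathbb P}(\tilde{\boldsymbol x})$ consists of all $\boldsymbol\pi\in\Delta$ for which there are random weights $\tilde q_i\ge0$, with $\sum_i\tilde q_i\le1$, such that*

$$\mathbb E_{\mathbb P}(\tilde q_i)=\pi_i\ \text{ for all } i,\qquad \mathbb E_{\mathbb P}(\tilde q_i\tilde x_i)<0\ \text{ whenever }\pi_i>0 .$$

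Conditioning on $\tilde{\boldsymbol x}$ shows that the weights may be taken to be functions of $\tilde{\boldsymbol x}$. Hence $\Pi_{\mathbb P}(\tilde{\boldsymbol x})$ depends only on the law of $\tilde{\boldsymbol x}$ under $\mathbb P$. Setting weights to zero gives

$$\Pi_{\mathbb P}(\tilde{\boldsymbol x}_T)=\{\boldsymbol\pi_T:\boldsymbol\pi\in\Pi_{\mathbb P}(\tilde{\boldsymbol x})\}\subseteq\Pi_{\mathbb P}(\tilde{\boldsymbol x}).\tag{1}$$

**Definition 4** *A penalty is a nondecreasing function $\phi:\Delta\to[0,1]$ such that $\phi(\mathbf 0)=0$ and, for all $\boldsymbol\pi\in\Delta$,*

$$\phi(\boldsymbol\pi)\ge|\boldsymbol\pi|,\qquad \phi(\boldsymbol\pi)=\lim_{t\uparrow1}\phi(t\boldsymbol\pi),\qquad \phi(\boldsymbol\pi)=\max_{T\in\mathcal I}\phi(\boldsymbol\pi_T).\tag{2}$$

*Its pooling criterion is*

$$\rho_\phi(\tilde{\boldsymbol x})=1-\sup\{\phi(\boldsymbol\pi):\mathbb P\in\mathbb F,\ \boldsymbol\pi\in\Pi_{\mathbb P}(\tilde{\boldsymbol x})\}.$$

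We will use the following test vectors. Given $\boldsymbol\pi\in\Delta$ and $\delta>0$, take disjoint unambiguous events $B_i$ of probabilities $\pi_i$. Let $\tilde{\boldsymbol w}=\tilde{\boldsymbol w}(\boldsymbol\pi,\delta)$ have $\tilde w_i=-\delta$ on $B_i$ and $\tilde w_i=1$ elsewhere. If $\mathbb E_{\mathbb P}(\tilde q_i\tilde w_i)<0$, then $\tilde q_i$ has mass less than $\delta\pi_i$ outside $B_i$. Thus

$$\boldsymbol\pi\in\Pi_{\mathbb P}(\tilde{\boldsymbol w})\subseteq\{\boldsymbol\pi':\boldsymbol\pi'\le(1+\delta)\boldsymbol\pi\}.\tag{3}$$

**Theorem 1**

*(a) Every pooling criterion is admissible.*

*(b) For every admissible $\rho$, there is a penalty $\phi$ with $\rho\le\rho_\phi$.*

*(c) For penalties $\phi$ and $\psi$, we have $\rho_\phi\ge\rho_\psi$ if and only if $\phi\le\psi$.*

*Consequently, the undominated admissible criteria are exactly the criteria $\rho_\phi$ for which $\phi$ is a minimal penalty.*

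**Proof :** *Part (a).* Increasing $\tilde{\boldsymbol x}$ shrinks $\Pi_{\mathbb P}(\tilde{\boldsymbol x})$, which gives monotonicity. A nonnegative component forces $\pi_i=0$ and has no other effect, which gives attainment content. A negative component puts $\boldsymbol e_i$ in $\Pi_{\mathbb P}(\tilde{\boldsymbol x})$, and $\phi(\boldsymbol e_i)=1$ gives non-abandonment. Since the inequalities in Definition 3 are strict, the sets $\Pi_{\mathbb P}(\tilde{\boldsymbol x}+a\mathbf 1)$ increase to $\Pi_{\mathbb P}(\tilde{\boldsymbol x})$ as $a\downarrow0$. This gives right continuity. Law consistency holds because $\Pi_{\mathbb P}$ depends only on the law.

For safety, let $\tilde q_i$ indicate that $i$ is the first index with $\tilde x_i<0$. The resulting $\boldsymbol\pi$ has $\phi(\boldsymbol\pi)\ge|\boldsymbol\pi|=\mathbb P(\min_i\tilde x_i<0)$.

For diversification, let $\tilde{\boldsymbol x}$ and $\tilde{\boldsymbol y}$ agree outside $C\in\mathcal C$, and let $\boldsymbol\pi\in\Pi_{\mathbb P}(\lambda\tilde{\boldsymbol x}+(1-\lambda)\tilde{\boldsymbol y})$. Choose $T\in\mathcal I$ with $\phi(\boldsymbol\pi_T)=\phi(\boldsymbol\pi)$, and set the weights outside $T$ to zero. At most one of the remaining strict inequalities concerns an index in $C$. That inequality holds for the mixture, so it holds for $\tilde{\boldsymbol x}$ or for $\tilde{\boldsymbol y}$. Hence $\boldsymbol\pi_T\in\Pi_{\mathbb P}(\tilde{\boldsymbol x})\cup\Pi_{\mathbb P}(\tilde{\boldsymbol y})$, and $\phi(\boldsymbol\pi)\le1-\min\{\rho_\phi(\tilde{\boldsymbol x}),\rho_\phi(\tilde{\boldsymbol y})\}$.

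*Part (b).* Let $\mathcal Y(\boldsymbol\pi)$ be the set of unambiguous $\tilde{\boldsymbol y}\in\mathcal X$ for which there are disjoint unambiguous events $B_i$, of probabilities at least $\pi_i$, with $\tilde y_i$ negative on $B_i$. Define

$$\phi_0(\boldsymbol\pi)=1-\sup_{\tilde{\boldsymbol y}\in\mathcal Y(\boldsymbol\pi)}\rho(\tilde{\boldsymbol y}),\qquad \phi(\boldsymbol\pi)=\lim_{t\uparrow1}\phi_0(t\boldsymbol\pi).$$

The function $\phi_0$ is nondecreasing and vanishes at $\mathbf 0$. By safety, $\phi_0(\boldsymbol\pi)\ge|\boldsymbol\pi|$.

**Step 1: $\phi$ is a penalty.** Let $ij$ be an edge of $G$. Take $\tilde{\boldsymbol y}\in\mathcal Y(\boldsymbol\pi_{N\setminus\{j\}})$ and $\tilde{\boldsymbol y}'\in\mathcal Y(\boldsymbol\pi_{N\setminus\{i\}})$. Fix disjoint events $B_l$ of probabilities $\pi_l$, given by intervals of values of $\tilde\upsilon$.

We may assume that $\tilde y_l$ is negative on $B_l$ for every $l\ne j$. To arrange this, shrink the events belonging to $\tilde{\boldsymbol y}$ to probability exactly $\pi_l$, for $l\ne j$. Generate on $B_l$ the conditional law of $\tilde{\boldsymbol y}$ given its $l$th event, and generate the remaining conditional law on the remaining event. This preserves the law of $\tilde{\boldsymbol y}$, and so preserves $\rho(\tilde{\boldsymbol y})$. Likewise, we may assume that $\tilde y'_l$ is negative on $B_l$ for every $l\neq i$.

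Define $\tilde{\boldsymbol z}$ and $\tilde{\boldsymbol z}'$ by

$$(\tilde z_i,\tilde z_j)=(\tilde y_i,0),\qquad(\tilde z'_i,\tilde z'_j)=(0,\tilde y'_j),\qquad \tilde z_l=\tilde z'_l=\max\{\tilde y_l,\tilde y'_l\}\quad(l\ne i,j).$$

By attainment content, $\rho(\tilde{\boldsymbol z})$ is unchanged if $\tilde z_j$ is replaced by $\max\{\tilde y_j,0\}$. Monotonicity then gives $\rho(\tilde{\boldsymbol z})\ge\rho(\tilde{\boldsymbol y})$, and similarly $\rho(\tilde{\boldsymbol z}')\ge\rho(\tilde{\boldsymbol y}')$. The two vectors agree outside a coalition, and their midpoint lies in $\mathcal Y(\boldsymbol\pi)$. Applying diversification and taking suprema, we obtain

$$\phi_0(\boldsymbol\pi)\le\max\{\phi_0(\boldsymbol\pi_{N\setminus\{j\}}),\phi_0(\boldsymbol\pi_{N\setminus\{i\}})\}.$$

Induction on the size of the support, together with monotonicity, gives $\phi_0(\boldsymbol\pi)=\max_{T\in\mathcal I}\phi_0(\boldsymbol\pi_T)$. These properties pass to $\phi$, which satisfies the middle condition in (2) by construction.

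**Step 2: $\rho\le\rho_\phi$.** Fix $\mathbb P\in\mathbb F$, $\boldsymbol\pi\in\Pi_{\mathbb P}(\tilde{\boldsymbol x})$ and $t\in(0,1)$. It suffices to find a vector in $\mathcal Y(t\boldsymbol\pi)$ whose value is at least $\rho(\tilde{\boldsymbol x})$. Indeed, this gives $\phi_0(t\boldsymbol\pi)\le1-\rho(\tilde{\boldsymbol x})$, and we can let $t\uparrow1$.

Let $J=\{i:\pi_i>0\}$, and write the weights as $q_i(\tilde{\boldsymbol x})$. Take an unambiguous $\tilde{\boldsymbol y}$ with the law of $\tilde{\boldsymbol x}$ under $\mathbb P$. Take also disjoint unambiguous events $B_i$, $i\in J$, with conditional probabilities $q_i(\tilde{\boldsymbol y})$ given $\tilde{\boldsymbol y}$. We make this construction leaving a sequence of independent unambiguous uniform variables unused. By law consistency, $\rho(\tilde{\boldsymbol y})\ge\rho(\tilde{\boldsymbol x})$.

Intersect each $B_i$ with $\{\max_l\tilde y_l\le M\}$. For large $M$, dominated convergence shows that $B_i$ has probability greater than $t\pi_i$, and that $\tilde y_i$ still has negative conditional mean on $B_i$. On each $B_i$, raise every component other than the $i$th to the constant $M$. This does not decrease $\rho$.

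Now treat the indices $i\in J$ in turn. Let $\tilde\zeta_1,\dots,\tilde\zeta_m$ be independent draws from the conditional law of $\tilde y_i$ given $B_i$, independent of everything constructed so far. Replacing $\tilde y_i$ on $B_i$ by any one $\tilde\zeta_r$ preserves the joint law of the current vector, because the other components are constant on $B_i$. The $m$ resulting vectors therefore have the same value, and they differ only in component $i$. Replace the current vector by their average. By diversification, $\rho$ does not decrease.

By the law of large numbers, the new $i$th component is negative on a part of $B_i$ of probability at least $t\pi_i$, once $m$ is large. Nothing changes outside $B_i$. After all indices have been treated, the vector lies in $\mathcal Y(t\boldsymbol\pi)$.

*Part (c).* If $\phi\le\psi$, then clearly $\rho_\phi\ge\rho_\psi$. Conversely, suppose $\rho_\phi\ge\rho_\psi$, and let $\tilde{\boldsymbol w}=\tilde{\boldsymbol w}(t\boldsymbol\pi,1/t-1)$ with $t\in(0,1)$. By (3),

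$$\phi(t\boldsymbol\pi)\le1-\rho_\phi(\tilde{\boldsymbol w})\le1-\rho_\psi(\tilde{\boldsymbol w})\le\psi(\boldsymbol\pi).$$

Letting $t\uparrow1$ proves (c). The final assertion follows from (a), (b) and (c). ■

**Remark 1** Theorem 1 of Lam et al. (2013) represents an MOS criterion through the dual functions $\eta_k(\tilde{\boldsymbol x})=\inf\{a:\rho(\tilde{\boldsymbol x}+a\mathbf 1)\ge k\}$, $k\in(0,1)$. For pooling criteria, and so for all undominated criteria, Definitions 3 and 4 make these explicit:

$$\eta_k(\tilde{\boldsymbol x})=\sup\ \min_{i:\,\mathbb E_{\mathbb P}(\tilde q_i)>0}\frac{-\mathbb E_{\mathbb P}(\tilde q_i\tilde x_i)}{\mathbb E_{\mathbb P}(\tilde q_i)}.$$

The supremum is over $\mathbb P\in\mathbb F$ and random vectors $\tilde{\boldsymbol q}$ in $\Delta$ with $\phi(\mathbb E_{\mathbb P}(\tilde{\boldsymbol q}))>1-k$.

## 3 Componentwise and joint diversification

### 3.1 The greatest criterion

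Let $N_{\mathbb P}(\tilde{\boldsymbol x})=\{i:\mathbb P(\tilde x_i<0)>0\}$ and $N(\tilde{\boldsymbol x})=\bigcup_{\mathbb P\in\mathbb F}N_{\mathbb P}(\tilde{\boldsymbol x})$. The S-MOS criterion is

$$\alpha(\tilde{\boldsymbol x})=\sup_{\boldsymbol u\ge\mathbf 0}\ \inf_{\mathbb P\in\mathbb F}\mathbb E_{\mathbb P}\Big(\min_{i\in N(\tilde{\boldsymbol x})}\{u_i\tilde x_i,1\}\Big).$$

Write $\alpha_{\mathbb P}$ for this criterion when the family is $\{\mathbb P\}$, and define

$$\alpha^*(\tilde{\boldsymbol x})=\inf_{\mathbb P\in\mathbb F}\alpha_{\mathbb P}(\tilde{\boldsymbol x}).$$

In $\alpha^*$, the multipliers may depend on the distribution.

**Proposition 1** *For every $\tilde{\boldsymbol x}\in\mathcal X$ and $\mathbb P\in\mathbb F$,*
$$1-\alpha_{\mathbb P}(\tilde{\boldsymbol x})=\sup\{|\boldsymbol\pi|:\boldsymbol\pi\in\Pi_{\mathbb P}(\tilde{\boldsymbol x})\}.$$

**Proof :** Let $I=N_{\mathbb P}(\tilde{\boldsymbol x})$. The weights outside $I$ must vanish, and both sides are zero if $I$ is empty. Otherwise, consider maximizing $\sum_{i\in I}\mathbb E_{\mathbb P}(\tilde q_i)$ over weights subject to $\mathbb E_{\mathbb P}(\tilde q_i\tilde x_i)\le0$ for $i\in I$.

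The weights $\tilde q_i=1_{\{\tilde x_i<0\}}/n$ satisfy all these inequalities strictly. Mixing them with any feasible weights shows that the optimal value equals the right-hand side. They also verify Slater's condition. By Lagrange duality, the optimal value is therefore

$$\inf_{\boldsymbol u\ge\mathbf 0}\sup_{\tilde{\boldsymbol q}}\sum_{i\in I}\mathbb E_{\mathbb P}\big(\tilde q_i(1-u_i\tilde x_i)\big)=\inf_{\boldsymbol u\ge\mathbf 0}\mathbb E_{\mathbb P}\Big(\max_{i\in I}(1-u_i\tilde x_i)^+\Big)=1-\alpha_{\mathbb P}(\tilde{\boldsymbol x}).\qquad\blacksquare$$

**Theorem 2** *A greatest admissible criterion exists if and only if $G$ has no edges, and it is then $\alpha^*$. Moreover, $\alpha^*\ge\alpha$, with equality whenever $\mathbb F$ is convex.*

**Proof :** If $G$ has no edges, then $N\in\mathcal I$, so $|\boldsymbol\pi|$ is the least penalty. By Proposition 1 its pooling criterion is $\alpha^*$, and by Theorem 1 this criterion is the greatest.

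Conversely, Theorem 1 shows that a greatest criterion comes from a least penalty $\phi$. For every $\boldsymbol\theta>\mathbf 0$ with $|\boldsymbol\theta|=1$, the function $\min\{1,\max_l\pi_l/\theta_l\}$ is a penalty. Letting $\theta_i\to1$ gives $\phi(\boldsymbol e_i/2)\le1/2$ for each $i$. If $ij$ were an edge, the last condition in (2) would give $\phi((\boldsymbol e_i+\boldsymbol e_j)/2)\le1/2$. This contradicts the first condition.

Since $N_{\mathbb P}(\tilde{\boldsymbol x})\subseteq N(\tilde{\boldsymbol x})$, we have $\alpha\le\alpha_{\mathbb P}$ for every $\mathbb P$. Hence $\alpha\le\alpha^*$.

Now let $\mathbb F$ be convex and $I=N(\tilde{\boldsymbol x})$. If $I$ is empty, both criteria equal $1$. Otherwise, averaging finitely many members of $\mathbb F$ gives $\bar{\mathbb P}\in\mathbb F$ with $N_{\bar{\mathbb P}}(\tilde{\boldsymbol x})=I$. For $\epsilon\in(0,1)$, put

$$H_{\mathbb P}(\boldsymbol u)=\mathbb E_{\mathbb P}\Big(\min_{i\in I}\{u_i\tilde x_i,1\}\Big),\qquad \mathbb P_\epsilon=(1-\epsilon)\mathbb P+\epsilon\bar{\mathbb P}\in\mathbb F .$$

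Then $\alpha_{\mathbb P_\epsilon}(\tilde{\boldsymbol x})=\sup_{\boldsymbol u\ge\mathbf 0}H_{\mathbb P_\epsilon}(\boldsymbol u)$. Also $H_{\mathbb P_\epsilon}(\mathbf 0)=0$, and $H_{\mathbb P_\epsilon}(\boldsymbol u)\le1-\epsilon u_i\mathbb E_{\bar{\mathbb P}}(\tilde x_i^-)$ for each $i\in I$. We may therefore restrict $\boldsymbol u$ to a compact box $D\subset\Re^I_+$ that does not depend on $\mathbb P$.

The function $H_{\mathbb P_\epsilon}(\boldsymbol u)$ is continuous and concave in $\boldsymbol u\in D$, and affine in $\mathbb P$ on the convex set $\mathbb F$. Under these conditions, the minimax theorem of Fan (1953) allows the maximum and the infimum to be exchanged. Thus

$$\alpha^*(\tilde{\boldsymbol x})\le\inf_{\mathbb P\in\mathbb F}\max_{\boldsymbol u\in D}H_{\mathbb P_\epsilon}(\boldsymbol u)=\max_{\boldsymbol u\in D}\inf_{\mathbb P\in\mathbb F}H_{\mathbb P_\epsilon}(\boldsymbol u)\le(1-\epsilon)\alpha(\tilde{\boldsymbol x})+\epsilon .$$

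Letting $\epsilon\downarrow0$ completes the proof. ■

The moment families used by Lam et al. (2013) are convex. For nonconvex families, the gain over S-MOS can be almost one. Let $n=1$ and $\mathbb F=\{\mathbb P_1,\mathbb P_2\}$. Under $\mathbb P_j$, let $\tilde x$ equal $-\sigma_j$ with probability $\epsilon<1/2$, and $\sigma_j>0$ otherwise. Then $\alpha^*(\tilde x)=1-2\epsilon$, whereas

$$\alpha(\tilde x)\le\sup_{u\ge0}\min\{u\sigma_1,\,1-\epsilon u\sigma_2\}\le\frac{\sigma_1}{\epsilon\sigma_2},$$

which tends to zero as $\sigma_2\to\infty$.

**Remark 2** Admissible criteria need not be Schur-concave. Take two singleton coalitions and one distribution. Let $\rho=\alpha$ if the two objectives almost surely do not fail together, and let $\rho=0$ otherwise. This condition is monotone, is convex in each component, and holds whenever one component is nonnegative. It holds for $\tilde{\boldsymbol x}$ if it holds for every $\tilde{\boldsymbol x}+a\mathbf 1$ with $a>0$. Hence $\rho$ is admissible.

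Let $\tilde{\boldsymbol x}$ equal $(-2,1)$ and $(1,-2)$ with probability $\epsilon<1/6$ each, and $(1,1)$ otherwise. Then $\rho(\tilde{\boldsymbol x})\ge1-6\epsilon>0$. Merging the two bad outcomes into their mean reduces $\rho$ to zero.

### 3.2 Bonferroni criteria

A *budget* is a nondecreasing path $\boldsymbol\gamma:[0,1]\to\Delta$ with $|\boldsymbol\gamma(s)|=s$. Such a path is continuous. Its *Bonferroni criterion* is

$$\rho^{\boldsymbol\gamma}(\tilde{\boldsymbol x})=1-\inf\{s\in[0,1):\ 1-\alpha^*(\tilde{\boldsymbol x}_{\{i\}})\le\gamma_i(s)\ \ \forall i\in N\},$$

where an empty infimum is $1$. It divides a total risk $s$ among the objectives and tests each one separately.

**Theorem 3** *If $G$ is complete, the undominated admissible criteria are exactly the Bonferroni criteria. Every admissible criterion is dominated by one of them.*

**Proof :** Let $\phi_{\boldsymbol\gamma}(\boldsymbol\pi)=\inf\{s\in[0,1):\boldsymbol\pi\le\boldsymbol\gamma(s)\}$, with the same convention. For $s<1$, its sublevel set is the box $[\mathbf 0,\boldsymbol\gamma(s)]$, so it is a penalty. By (1) and Proposition 1, its pooling criterion is $\rho^{\boldsymbol\gamma}$.

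Given any penalty $\phi$ and $s<1$, put $b_i(s)=\max\{t\in[0,1]:\phi(t\boldsymbol e_i)\le s\}$. The maximum exists by the middle condition in (2). The nonempty independent sets are singletons, so

$$\{\phi\le s\}=\Delta\cap[\mathbf 0,\boldsymbol b(s)].$$

We have $|\boldsymbol b(s)|\le s$, since otherwise this set would contain a vector with $|\boldsymbol\pi|>s$.

The points $\boldsymbol b(s)$ are totally ordered. Take their closure, add $\mathbf 0$ and a point of sum $1$ above them all, and fill the gaps with line segments. Parametrized by the sum of its coordinates, this chain is a budget $\boldsymbol\gamma$. It satisfies $\boldsymbol\gamma(s)\ge\boldsymbol\gamma(|\boldsymbol b(s)|)=\boldsymbol b(s)$, so $\phi_{\boldsymbol\gamma}\le\phi$.

Finally, if $\phi_{\boldsymbol\gamma'}\le\phi_{\boldsymbol\gamma}$, then $\boldsymbol\gamma(s)\le\boldsymbol\gamma'(s)$ for $s<1$. Both vectors have sum $s$, so the budgets coincide. The minimal penalties are therefore exactly the $\phi_{\boldsymbol\gamma}$, and Theorem 1 applies. ■

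In particular, an undominated jointly quasi-concave criterion cannot use any information about the dependence between objectives.

## 4 The price of diversification

A safe criterion gives the upper bound $1-\rho$ on the failure probability. We now determine how small this bound can be, first relative to $1-\alpha^*$ and then relative to $p$.

### 4.1 Comparison with the greatest componentwise criterion

Let
$$V(G)=\{\boldsymbol v\in\Re^n_+:|\boldsymbol v_T|\le1\ \ \forall T\in\mathcal I\}.$$
The fractional chromatic number is the common value of two dual linear programs (Scheinerman and Ullman, 1997):

$$\chi_f(G)=\min\Big\{\sum_{T\in\mathcal I}\theta_T:\ \theta_T\ge0,\ \sum_{T\ni i}\theta_T\ge1\ \ \forall i\in N\Big\}=\max_{\boldsymbol v\in V(G)}|\boldsymbol v| .\tag{4}$$

The construction below averages over a fractional cover, a device that Janson (2004) uses for sums of dependent random variables.

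**Theorem 4** *Let $\boldsymbol\theta$ attain the minimum in (4). The criterion*

$$\rho(\tilde{\boldsymbol x})=\Big(1-\chi_f(G)\max_{T:\,\theta_T>0}\big(1-\alpha^*(\tilde{\boldsymbol x}_T)\big)\Big)^+\tag{5}$$

*is admissible and satisfies $1-\rho\le\chi_f(G)(1-\alpha^*)$.*

*Conversely, let $\rho:\mathcal X\to[0,1]$ be any function with the safety and diversification properties. If $1-\rho\le c\,(1-\alpha^*)$ on $\mathcal X$ for a constant $c\ge0$, then $c\ge\chi_f(G)$.*

**Proof :** Write $\chi_f=\chi_f(G)$, and let $\phi(\boldsymbol\pi)=\min\{1,\chi_f\max_{\theta_T>0}|\boldsymbol\pi_T|\}$. Since

$$|\boldsymbol\pi|\le\sum_T\theta_T|\boldsymbol\pi_T|\le\chi_f\max_{\theta_T>0}|\boldsymbol\pi_T|,$$

the function $\phi$ is a penalty. By (1) and Proposition 1, its pooling criterion is (5). The bound follows from $\phi(\boldsymbol\pi)\le\chi_f|\boldsymbol\pi|$.

For the converse, let $\boldsymbol v$ attain the maximum in (4), and let $\tilde{\boldsymbol w}=\tilde{\boldsymbol w}(\boldsymbol v/\chi_f,\delta)$. We claim that

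$$\rho(d_1\tilde w_1,\dots,d_n\tilde w_n)\ge1-\frac{c(1+\delta)}{\chi_f}\qquad\forall\boldsymbol d\ge\mathbf 0 .\tag{6}$$

We use induction on the size of the support $T$ of $\boldsymbol d$. Suppose $T\in\mathcal I$. Positive scaling of a component does not change $\Pi_{\mathbb P}$. Hence (1), (3) and Proposition 1 bound $1-\alpha^*$ at this vector by $(1+\delta)|\boldsymbol v_T|/\chi_f\le(1+\delta)/\chi_f$, and (6) follows.

Otherwise, $T$ contains an edge $ij$. Then $\boldsymbol d$ is the midpoint of the two vectors obtained by replacing $(d_i,d_j)$ with $(2d_i,0)$ and with $(0,2d_j)$. Both have smaller support, and they agree outside a coalition. Diversification gives (6).

Finally, $p(\tilde{\boldsymbol w})=|\boldsymbol v|/\chi_f=1$, so safety forces $\rho(\tilde{\boldsymbol w})=0$. Taking $\boldsymbol d=\mathbf 1$ in (6) gives $c(1+\delta)\ge\chi_f$. Let $\delta\downarrow0$. ■

### 4.2 Comparison with the success probability

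Without a distributional assumption, no finite factor relates $1-\alpha^*$ to $p$: a sufficiently large rare loss makes $\alpha^*$ zero. Let $\mathcal L$ be the set of $\tilde{\boldsymbol x}\in\mathcal X$ for which every component has a log-concave distribution function under every $\mathbb P\in\mathbb F$. Constants and variables with log-concave densities qualify. The dependence between components is unrestricted.

Let $f(y)=(1+y)\log(1+y)-y$ for $y\ge0$. For $v\in[0,1]$, with $0\log0=0$, define

$$g(v)=f^{-1}(v-v\log v),\qquad h(v)=v+g(v),\qquad \kappa(G)=\max_{\boldsymbol v\in V(G)}\sum_{i\in N}h(v_i).$$

Both $f^{-1}$ and $v-v\log v$ are increasing and concave. Thus $h$ is continuous, strictly increasing and concave, with $h(0)=0$ and $h(1)=e$.

The next proof bounds a log-concave tail by its exponential tangent, as in the scalar comparisons of Pinelis (1998) and Bentkus (2004). The case $n=1$, with constant $e$, is known from that line of work.

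**Proposition 2** *Let $\tilde{\boldsymbol x}\in\mathcal L$ and $p=p(\tilde{\boldsymbol x})>0$. For every $\mathbb P\in\mathbb F$ and $\boldsymbol\pi\in\Pi_{\mathbb P}(\tilde{\boldsymbol x})$, there is $\boldsymbol v\in\Delta$ with $\pi_i\le p\,h(v_i)$ for all $i$.*

**Proof :** Let $\tilde q_i$ be the weights. Put $b_i=\mathbb E_{\mathbb P}(\tilde q_i1_{\{\tilde x_i<0\}})$, $y_i=\pi_i-b_i$ and $v_i=b_i/p$. Since $\sum_i\tilde q_i\le1$, we have $\boldsymbol v\in\Delta$. It remains to show that $y_i\le p\,g(v_i)$ when $\pi_i>0$.

For such an $i$, we have $\mathbb P(\tilde x_i<0)>0$. The distribution function $F$ of $\tilde x_i$ is therefore positive near $0$. By log-concavity it is continuous at $0$, so $F(0)\le p$. Moreover, $F(t)\le F(0)e^{\sigma t}$ for all $t$ and some $\sigma\ge0$.

If $\sigma=0$, then $F(0)=1$ and $y_i=0$. Otherwise, rescale $\tilde x_i$ so that $\sigma=1$. For $t\ge0$,

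$$\mathbb P(\tilde x_i<-t)\le pe^{-t},\qquad \mathbb P(0\le\tilde x_i\le t)=F(t)-F(0)\le p(e^t-1).$$

Integrating over levels gives

$$\mathbb E_{\mathbb P}(\tilde q_i\tilde x_i^-)\le\int_0^\infty\min\{b_i,pe^{-t}\}\,dt=p(v_i-v_i\log v_i)$$

and

$$\mathbb E_{\mathbb P}(\tilde q_i\tilde x_i^+)\ge\int_0^\infty\big(y_i-p(e^t-1)\big)^+dt=p\,f(y_i/p).$$

Since $\mathbb E_{\mathbb P}(\tilde q_i\tilde x_i)<0$, we obtain $f(y_i/p)\le v_i-v_i\log v_i$, as required. ■

**Theorem 5** *The least $c$ for which some admissible criterion satisfies*

$$p(\tilde{\boldsymbol x})\le1-\rho(\tilde{\boldsymbol x})\le c\,p(\tilde{\boldsymbol x})\qquad\forall\tilde{\boldsymbol x}\in\mathcal L\tag{7}$$

*is $\kappa(G)$. If $G$ has no edges, this constant is attained by $\alpha^*$. It then equals $n\,h(1/n)$, which is asymptotic to $\sqrt{2n\log n}$ as $n\to\infty$.*

**Proof :** **Attainment.** Define

$$\|\boldsymbol\pi\|=\inf\{\lambda>0:\ \exists\boldsymbol v\in\Delta\text{ with }\pi_i\le\lambda h(v_i)\ \forall i\},\qquad \phi(\boldsymbol\pi)=\min\Big\{1,\ \kappa(G)\max_{T\in\mathcal I}\|\boldsymbol\pi_T\|\Big\}.$$

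The function $\|\cdot\|$ is finite, nondecreasing and positively homogeneous. To see that $\phi$ is a penalty, we need only check that $\phi(\boldsymbol\pi)\ge|\boldsymbol\pi|$.

Let $\lambda>\max_{T\in\mathcal I}\|\boldsymbol\pi_T\|$. Singletons are independent, so $\pi_i/\lambda\le h(1)$, and we may put $v_i=h^{-1}(\pi_i/\lambda)$. For each $T\in\mathcal I$, the inequality $\|\boldsymbol\pi_T\|<\lambda$ gives $|\boldsymbol v_T|\le1$. Thus $\boldsymbol v\in V(G)$, and

$$|\boldsymbol\pi|=\lambda\sum_ih(v_i)\le\lambda\kappa(G).$$

So $\phi$ is a penalty. If $p(\tilde{\boldsymbol x})>0$, Proposition 2 gives $\|\boldsymbol\pi\|\le p(\tilde{\boldsymbol x})$ on $\Pi_{\mathbb P}(\tilde{\boldsymbol x})$. If $p(\tilde{\boldsymbol x})=0$, this set is $\{\mathbf 0\}$. Hence $\rho_\phi$ satisfies (7) with $c=\kappa(G)$.

**Optimality.** Suppose an admissible criterion satisfies (7). By Theorem 1, so does some pooling criterion $\rho_\psi$. Let $\boldsymbol v$ attain $\kappa(G)$, let $r=1/(1+\kappa(G))$, and put $\pi_i=r\,h(v_i)$. Then $\boldsymbol\pi\in\Delta$.

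Fix a nonempty $T\in\mathcal I$. For $i\in T$, choose disjoint intervals $A_i\subseteq[0,r]$ of lengths $rv_i$, and disjoint intervals $D_i\subseteq[r,1]$ of lengths $r\,g(v_i)$. They fit because $|\boldsymbol v_T|\le1$ and $r\kappa(G)=1-r$. Let $\tau_i$ be a measure-preserving rearrangement of $[0,1]$ that maps

- $[0,r]$ onto itself,
- $A_i$ onto $[0,rv_i]$, and
- $D_i$ onto $[r,r+r\,g(v_i)]$.

Set $\tilde x_i=\log(\tau_i(\tilde\upsilon)/r)$ for $i\in T$, and $\tilde x_i=0$ otherwise. Each nonzero component is a shifted, reflected exponential variable. Thus $\tilde{\boldsymbol x}\in\mathcal L$ and $p(\tilde{\boldsymbol x})=r$.

The integral of $\tilde x_i$ over $\{\tilde\upsilon\in A_i\}$ is $-r(v_i-v_i\log v_i)$. Its integral over $\{\tilde\upsilon\in D_i\}$ is $r f(g(v_i))$, the same number with the opposite sign. For $t\in(0,1)$, the weights $1_{A_i}(\tilde\upsilon)+t\,1_{D_i}(\tilde\upsilon)$, $i\in T$, therefore give an element of $\Pi_{\mathbb P}(\tilde{\boldsymbol x})$ that is at least $t\boldsymbol\pi_T$. Hence

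$$\psi(t\boldsymbol\pi_T)\le1-\rho_\psi(\tilde{\boldsymbol x})\le cr.$$

Letting $t\uparrow1$ and maximizing over $T$, we obtain from (2) that

$$r\kappa(G)=|\boldsymbol\pi|\le\psi(\boldsymbol\pi)=\max_{T\in\mathcal I}\psi(\boldsymbol\pi_T)\le cr .$$

**No edges.** Here $V(G)=\Delta$, so concavity gives $\kappa(G)=n\,h(1/n)$. The criterion $\alpha^*$ attains this constant because it is the greatest. Since $f(y)\sim y^2/2$ as $y\downarrow0$, we have $g(1/n)\sim\sqrt{2\log n/n}$, and the asymptotic formula follows. ■

If $\rho$ satisfies (7) and $\tilde{\boldsymbol x}^*$ maximizes $\rho$ over a set of alternatives in $\mathcal L$, then every alternative $\tilde{\boldsymbol x}$ in that set satisfies

$$p(\tilde{\boldsymbol x}^*)\le1-\rho(\tilde{\boldsymbol x}^*)\le1-\rho(\tilde{\boldsymbol x})\le c\,p(\tilde{\boldsymbol x}).$$

### 4.3 Example: Coalitions in refinery blending

The blending problem of Lam et al. (2013) has five products, each with two quality objectives that are linear in its recipe. Mixing two recipes for one product mixes both of its objectives, so the natural coalitions are five disjoint pairs. Let $T_1$ and $T_2$ collect the objectives for the first and second quality parameters. Then $\chi_f(G)=2$, and (5) becomes

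$$\rho(\tilde{\boldsymbol x})=\big(2\min\{\alpha^*(\tilde{\boldsymbol x}_{T_1}),\alpha^*(\tilde{\boldsymbol x}_{T_2})\}-1\big)^+ .$$

This criterion is safe and quasi-concave in each recipe. For a convex family of distributions, it requires two evaluations of S-MOS.

Table 1 compares several coalition structures. Each graph in it is vertex-transitive. If $a$ is the size of a largest independent set, averaging over automorphisms gives $\chi_f(G)=n/a$ and $\kappa(G)=n\,h(1/a)$.

| Coalitions | $n$ | $\chi_f(G)$ | $\kappa(G)$ |
|---|---|---|---|
| Singletons | 10 | 1 | 10.17 |
| Five disjoint pairs | 10 | 2 | 13.84 |
| All objectives together | 10 | 10 | 27.18 |
| Neighboring pairs on a ring | 5 | 5/2 | 10.30 |

Table 1: The optimal factors of Theorems 4 and 5, with $\kappa(G)$ rounded to two decimals

## 5 Conclusion

Under law consistency and with an unambiguous randomization, every safe diversification favoring MOS criterion is dominated by a pooling criterion. For componentwise diversification, the greatest one is $\alpha^*$, which equals S-MOS for convex families of distributions. Larger coalitions destroy the existence of a greatest criterion, and their price relative to $\alpha^*$ is exactly the fractional chromatic number. We have listed the minimal penalties explicitly only for edgeless and complete graphs. An explicit list for other graphs is left open.
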